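\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\;\middle\vert\; #2\right\}}

\begin{document}

\title[Flats in the nuclear norm sphere]{Flats in the nuclear norm sphere
via a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoheisel and Paquette proved that the nuclear norm is constant on a line
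segment exactly when the endpoints have equal norm and are
\emph{simultaneously polarizable}. We derive their theorem from one identity,
which writes the gap in the triangle inequality as a weighted sum of squares.
The argument covers rectangular matrices of any rank and uses only the singular
value decomposition and the definition of the norm. We then recover, without
subdifferentials, their necessary and sufficient condition for uniqueness in
nuclear norm minimization.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A standard way to seek a matrix of low rank that fits given linear measurements
is to solve the convex program
\begin{equation}\label{eq:NNM}
\min_{X\in\R^{n\times p}}\|X\|_*\quad\text{s.t.}\quad\cA(X)=b,
\end{equation}
where $\cA$ maps $\R^{n\times p}$ linearly into a Euclidean space $\bE$ and
$\|\cdot\|_*$ is the \emph{nuclear norm}. Background can be found in Fazel's
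thesis \cite{Faz} and in Recht, Fazel and Parrilo \cite{RFP}. Two distinct
solutions of \eqref{eq:NNM} are joined by a segment on which the norm is
constant, so uniqueness is governed by the segments, or \emph{flats}, in a
nuclear norm sphere.

Hoheisel and Paquette \cite[Theorem 3.4]{HP} described these flats: for
$n\geq p$, two matrices $\bar X,\hat X$ of equal norm span a flat if and only
if some $U$ with orthonormal columns makes both $\bar XU^T$ and $\hat XU^T$
symmetric positive semidefinite. Their proof uses the subdifferential of the
nuclear norm, a subdifferential chain rule, the equality case of von Neumann's
trace inequality, and padding to square matrices. From the theorem they obtained
a uniqueness criterion for \eqref{eq:NNM}. Other such criteria, also based on
subdifferentials, are due to Yi and Xu \cite{YX} and to Fadili, Nghia and Phan
\cite{FNP}.

The description of flats amounts to the case of equality in the triangle
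inequality, which has a longer history. For square complex matrices it follows
by taking traces in Thompson's matrix-valued triangle inequality \cite{Th76} and
applying his analysis of equality \cite{Th79}. Related characterizations were
given by Li and Li \cite{LL} for trace class operators and by Kuzma et al.\
\cite{KLPS} for Ky Fan norms.\footnote{We cite these two papers for their
results and have not compared their proofs with ours in detail.}

The shortest argument that we can assemble from earlier work runs as follows.
Take a polar factor $U$ of $\bar X+\hat X$. Show that $\|XU^T\|_*=\|X\|_*$ and
that $\tr A\leq\|A\|_*$ for square $A$, as in the usual proof of the triangle
inequality (see, e.g., Bourin and Zhang \cite{BZ}). Deduce that on a flat this
bound is attained by $A=\bar XU^T$ and by $A=\hat XU^T$. Finally, show that only
positive semidefinite matrices attain it; see \cite[Lemma 3.4]{YX} or
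\cite[Appendix C]{Son}.

\subsection*{Contributions}
Our proof of Theorem \ref{th:Flat} keeps the first step of that argument and
replaces all the others by the single identity \eqref{eq:SOS}. It needs no
invariance lemma, no trace inequality, no lemma on the case of equality, and
none of the tools from \cite{HP} listed above. Even the triangle inequality for
$\|\cdot\|_*$ is a consequence rather than an input. The identity also gives a
sharp estimate for segments that are nearly flat (Corollary \ref{cor:Stable}).

What we offer is a shorter proof of a known theorem, and its ingredients are
classical. Using the polar factor of the sum is Thompson's device, and
\cite{HP} likewise polarizes an interior point of the segment. The sum of
squares in \eqref{eq:SOS} is the loss function of the weighted orthogonal
Procrustes problem, or Wahba's problem \cite{Sch,Wah}, where its expansion is
standard. One may also read it as the termwise Cauchy--Schwarz estimate on
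singular vectors (used, e.g., in the proof of \cite[Lemma 3.2]{YX}) with the
remainder retained.

\subsection*{Roadmap}
Section \ref{sec:Prelim} states the two textbook facts that we use. Section
\ref{sec:Flat} proves the theorem and identifies the flat directions at a given
matrix. Section \ref{sec:Unique} applies this to \eqref{eq:NNM}, and Section
\ref{sec:Final} comments on the scope of the argument.

\subsection*{Notation}
As in \cite{HP}, we take $n\geq p$, which can be arranged by transposing. We
write $\ip{X}{Y}:=\tr(X^TY)$, and $\|\cdot\|$ for the Euclidean norm of a
vector. The symbols $\bS^n_+$ and $\bS^n_{++}$ stand for the symmetric positive
semidefinite and positive definite $n\times n$ matrices. We put
\[
\cV_{n,p}:=\set{U\in\R^{n\times p}}{U^TU=I_p},\qquad O(n):=\cV_{n,n},
\]
and $[X,Y]$ is the segment with endpoints $X$ and $Y$.

\section{Preliminaries}\label{sec:Prelim}

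\noindent
Both facts below can be found in Horn and Johnson \cite{HJ}. The first is that
each matrix in $\bS^n_+$ has exactly one square root in $\bS^n_+$. It is already
needed to define the nuclear norm:
\[
|X|:=\sqrt{XX^T},\qquad \|X\|_*:=\tr|X|\qquad(X\in\R^{n\times p}).
\]

\subsection*{Singular value decomposition}
The second fact is that each $X\in\R^{n\times p}$ has a \emph{singular value
decomposition} (SVD)
\[
X=P\diag(s)Q^T=\sum_{k=1}^p s_ku_kv_k^T,
\]
where $s_1,\dots,s_p\geq0$ and the $u_k$ and $v_k$ are the columns of
$P\in\cV_{n,p}$ and $Q\in O(p)$, respectively. Then
$|X|=\sum_k s_ku_ku_k^T$, and so $\|X\|_*=\sum_k s_k$.

\section{Flats and simultaneous polarizability}\label{sec:Flat}

\noindent
The terminology is that of \cite[Definition 3.1]{HP}.

\begin{definition}[Polarizers]
A matrix $U\in\cV_{n,p}$ \emph{polarizes} $X\in\R^{n\times p}$ when
$XU^T\in\bS^n_+$. Two matrices with a common polarizer are called
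\emph{simultaneously polarizable}.
\end{definition}

\noindent
If $XU^T$ is symmetric, its square is $XU^TUX^T=XX^T$. Hence, for
$U\in\cV_{n,p}$,
\begin{equation}\label{eq:Root}
U\text{ polarizes }X\quad\Longleftrightarrow\quad XU^T=|X|.
\end{equation}

\begin{theorem}[{Hoheisel and Paquette \cite[Theorem 3.4]{HP}}]\label{th:Flat}
For $\bar X,\hat X\in\R^{n\times p}$ and $X(t):=(1-t)\bar X+t\hat X$, these two
statements are equivalent:
\begin{itemize}
\item[(i)] $\|X(t)\|_*=\|\bar X\|_*$ whenever $0\leq t\leq1$.
\item[(ii)] $\|\bar X\|_*=\|\hat X\|_*$, and $\bar X,\hat X$ have a common
polarizer.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Take SVDs
\[
\bar X=\sum_{k=1}^{p}s_ku_kv_k^T,\qquad
\hat X=\sum_{k=p+1}^{2p}s_ku_kv_k^T,\qquad
\bar X+\hat X=P\diag(\sigma)Q^T.
\]
Then $U:=PQ^T$ lies in $\cV_{n,p}$, and
$\ip{U}{\bar X+\hat X}=\sum_i\sigma_i=\|\bar X+\hat X\|_*$. Since $u_k$ and
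$Uv_k$ are unit vectors,
\begin{equation}\label{eq:SOS}
\begin{aligned}
\frac12\sum_{k=1}^{2p}s_k\|u_k-Uv_k\|^2
&=\sum_{k=1}^{2p}s_k\left(1-\ip{U}{u_kv_k^T}\right)\\
&=\|\bar X\|_*+\|\hat X\|_*-\|\bar X+\hat X\|_*.
\end{aligned}
\end{equation}
By (i) at $t=1$ and $t=\frac12$, we have $\|\hat X\|_*=\|\bar X\|_*$ and the
right-hand side vanishes. Thus $Uv_k=u_k$ whenever $s_k>0$, and therefore
\[
\bar XU^T=\sum_{k=1}^{p}s_ku_ku_k^T\in\bS^n_+,\qquad
\hat XU^T=\sum_{k=p+1}^{2p}s_ku_ku_k^T\in\bS^n_+.
\]

\noindent
(ii)$\Rightarrow$(i): As $\bS^n_+$ is convex, a common polarizer $U$ polarizes
$X(t)$ for all $t\in[0,1]$. By \eqref{eq:Root}, $\|X(t)\|_*=\tr(X(t)U^T)$ is
then affine on $[0,1]$. Its values at $0$ and $1$ agree, so it is constant.
\end{proof}

\noindent
The proof of the main theorem is now complete, and the rest of the paper draws
consequences. Identity \eqref{eq:SOS} was derived without using (i), so it holds
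for every pair $\bar X,\hat X$. In particular it proves the triangle inequality.
It also shows that a small gap forces $U$ to be nearly a common polarizer.

\begin{corollary}[Nearly flat segments]\label{cor:Stable}
Let $\bar X,\hat X\in\R^{n\times p}$, let $U=PQ^T$ be as above, and put
$\delta:=\|\bar X\|_*+\|\hat X\|_*-\|\bar X+\hat X\|_*$. Then
\[
\bigl\|\bar XU^T-|\bar X|\bigr\|_*+\bigl\|\hat XU^T-|\hat X|\bigr\|_*
\leq\sqrt{2\delta\,\bigl(\|\bar X\|_*+\|\hat X\|_*\bigr)}.
\]
No constant smaller than $2$ works in all dimensions.
\end{corollary}

\begin{proof}
We have $\bar XU^T-|\bar X|=\sum_{k\leq p}s_ku_k(Uv_k-u_k)^T$, and likewise for
$\hat X$ with $k>p$. By the triangle inequality and $\|xy^T\|_*=\|x\|\|y\|$, the
left-hand side is at most $\sum_{k=1}^{2p}s_k\|u_k-Uv_k\|$. The Cauchy--Schwarz
inequality and \eqref{eq:SOS} bound this by $(2\delta\sum_ks_k)^{1/2}$. For the
$2\times1$ matrices $(\cos\theta,\pm\sin\theta)^T$ with $0<\theta<\pi/2$, we get
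$U=(1,0)^T$, and both sides equal $4\sin(\theta/2)$.
\end{proof}

\subsection{The cone of flat directions}
Fix $\bar X\in\R^{n\times p}$ of rank $r$, together with an SVD in the full form
\[
\bar X=\bar U\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}\bar V^T,\qquad
\bar U\in O(n),\quad\bar V\in O(p),\quad\Sigma\in\bS^r_{++}\text{ diagonal}.
\]
Allowing empty blocks, set
\[
\cS^r_{++}:=\set{\begin{pmatrix}A&0\\0&0\end{pmatrix}\in\bS^n_+}{A\in\bS^r_{++}},
\qquad
J_R:=\begin{pmatrix}I_r&0\\0&R\end{pmatrix}\quad(R\in\cV_{n-r,p-r}).
\]
The uniqueness criterion of \cite{HP} is stated in terms of the cone
\[
W(\bar X):=\set{\bar UMJ_R\bar V^T}{
\begin{aligned}
&M\in\bS^n_+-\cS^r_{++},\quad\tr M=0,\\
&R\in\cV_{n-r,p-r},\quad MJ_RJ_R^T=M
\end{aligned}}.
\]
The next proof follows that of \cite[Corollary 3.6]{HP}, with \eqref{eq:Root}
taking the place of the formula for the subdifferential.

\begin{proposition}[Flat directions]\label{prop:W}
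A matrix $D\in\R^{n\times p}$ lies in $W(\bar X)$ if and only if $\|\cdot\|_*$
is constant on $[\bar X,\bar X+\varepsilon D]$ for some $\varepsilon>0$.
\end{proposition}

\begin{proof}
The linear bijection $X\mapsto\bar U^TX\bar V$ preserves singular values, so we
may assume $\bar U=I_n$ and $\bar V=I_p$. Then
$|\bar X|=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)
\in\cS^r_{++}$. We make three observations.
\smallskip

\noindent
(a) \emph{The polarizers of $\bar X$ are exactly the matrices $J_R$.}
Let $U_1$ consist of the first $r$ columns of $U\in\cV_{n,p}$, so that
$U\bar X^T=[\,U_1\Sigma\;\;0\,]$. By \eqref{eq:Root}, $U$ polarizes $\bar X$ if
and only if $U_1=\left(\begin{smallmatrix}I_r\\0\end{smallmatrix}\right)$. As
the columns of $U$ are orthonormal, this means that $U=J_R$ for some
$R\in\cV_{n-r,p-r}$.
\smallskip

\noindent
(b) \emph{$M\in\bS^n_+-\cS^r_{++}$ if and only if
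$|\bar X|+\varepsilon M\in\bS^n_+$ for some $\varepsilon>0$.}
If $M=B-C$ with $B\in\bS^n_+$ and $C\in\cS^r_{++}$, then
$|\bar X|-\varepsilon C\in\bS^n_+$ for small $\varepsilon>0$ because $\Sigma$ is
positive definite; now add $\varepsilon B$. Conversely, write
$M=\varepsilon^{-1}(|\bar X|+\varepsilon M)-\varepsilon^{-1}|\bar X|$.
\smallskip

\noindent
(c) \emph{For $U\in\cV_{n,p}$, the equations $D=MU$ and $MUU^T=M$ hold together
if and only if $M=DU^T$.} This follows by substitution, using $U^TU=I_p$.
\smallskip

By (a)--(c) and \eqref{eq:Root}, $D\in W(\bar X)$ if and only if there are a
polarizer $U$ of $\bar X$ and an $\varepsilon>0$ with
\[
(\bar X+\varepsilon D)U^T\in\bS^n_+\qquad\text{and}\qquad\tr(DU^T)=0.
\]
The first condition says that $U$ also polarizes $\hat X:=\bar X+\varepsilon D$.
Given this, the second says that $\|\hat X\|_*=\|\bar X\|_*$, again by
\eqref{eq:Root}. Theorem \ref{th:Flat} finishes the proof.
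\end{proof}

\section{Uniqueness of nuclear norm minimizers}\label{sec:Unique}

\noindent
We can now read off \cite[Corollaries 3.6 and 4.1]{HP}.

\begin{corollary}[Hoheisel and Paquette]
Let $\cA:\R^{n\times p}\to\bE$ be linear, let $\bar X\in\R^{n\times p}$, and put
\[
\cX:=\set{X\in\R^{n\times p}}{\cA(X)=\cA(\bar X),\ \|X\|_*=\|\bar X\|_*}.
\]
Then these two statements are equivalent:
\begin{itemize}
\item[(i)] No segment of positive length in $\cX$ contains $\bar X$.
\item[(ii)] $\ker\cA\cap W(\bar X)=\{0\}$.
\end{itemize}
If $\bar X$ solves \eqref{eq:NNM}, they hold exactly when there is no other
solution.
\end{corollary}

\begin{proof}
Statement (i) fails if and only if $[\bar X,\bar X+\varepsilon D]\subset\cX$ for
some $D\neq0$ and $\varepsilon>0$. By Proposition \ref{prop:W}, this happens if
and only if $\ker\cA\cap W(\bar X)$, which always contains $0$, has a nonzero
element. If $\bar X$ solves \eqref{eq:NNM}, then $\cX$ is the solution set. That
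set is convex by the triangle inequality, so (i) means $\cX=\{\bar X\}$.
\end{proof}

\section{Final remarks}\label{sec:Final}

\noindent
Identity \eqref{eq:SOS} gives the theorem a concrete meaning: on a flat, one
isometry $U$ carries the right singular vectors of both endpoints to the
matching left singular vectors, for all positive singular values. The
computation uses no orthogonality between the singular vectors of $\bar X$ and
those of $\hat X$, and it never inverts a matrix. This is why rectangular shape,
rank deficiency and repeated singular values need no separate treatment.

We have not revisited the sufficient conditions of \cite[Section 4.1]{HP}, which
are themselves statements about the subdifferential, or the regularized problems
treated there afterwards.

\begin{thebibliography}{99}

\bibitem{BZ} J.-C. Bourin and T. Zhang,
\emph{Matrix triangle inequalities: past, present, and future},
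arXiv:2610.30538, 2026.

\bibitem{FNP} J. Fadili, T. T. A. Nghia and D. N. Phan,
\emph{Solution uniqueness of convex optimization problems via the radial cone},
arXiv:2401.10346, 2024.

\bibitem{Faz} M. Fazel,
\emph{Matrix Rank Minimization with Applications},
Ph.D. thesis, Stanford University, 2002.

\bibitem{HP} T. Hoheisel and E. Paquette,
\emph{Flatness of the nuclear norm sphere, simultaneous polarization, and
uniqueness in nuclear norm minimization}, arXiv:2205.08442, 2022.

\bibitem{HJ} R. A. Horn and C. R. Johnson,
\emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{KLPS} B. Kuzma, C.-K. Li, E. Poon and S. Singla,
\emph{Linear maps preserving parallel matrix pairs with respect to the Ky-Fan
$k$-norm}, Linear Algebra Appl. 687 (2024), 68--90.

\bibitem{LL} Y. Li and Y.-E. Li,
\emph{Some characterizations of the trace norm triangle equality},
Linear Algebra Appl. 484 (2015), 396--408.

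\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo,
\emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear
norm minimization}, SIAM Rev. 52 (2010), 471--501.

\bibitem{Sch} P. H. Sch\"onemann,
\emph{A generalized solution of the orthogonal Procrustes problem},
Psychometrika 31 (1966), 1--10.

\bibitem{Son} O. S\"onnerborn,
\emph{Systems that saturate the Margolus--Levitin quantum speed limit},
arXiv:2511.23237, 2025.

\bibitem{Th76} R. C. Thompson,
\emph{Convex and concave functions of singular values of matrix sums},
Pacific J. Math. 66 (1976), 285--290.

\bibitem{Th79} R. C. Thompson,
\emph{The case of equality in the matrix-valued triangle inequality},
Pacific J. Math. 82 (1979), 279--280.

\bibitem{Wah} G. Wahba,
\emph{A least squares estimate of satellite attitude},
SIAM Rev. 7 (1965), 409.

\bibitem{YX} J. Yi and W. Xu,
\emph{Necessary and sufficient null space condition for nuclear norm
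minimization in low-rank matrix recovery}, arXiv:1802.05234, 2018.

\end{thebibliography}

\end{document}
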